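\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PN}{\mathcal{P}_N}

\begin{document}

\title{A short proof of Gu\'eant's existence and uniqueness result\\ for mean field games with congestion on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Gu\'eant's result on mean field games on finite directed graphs. A $C^1$ solution exists when the data are continuous and the cost is strictly convex and superlinear in the jump rates. It is unique if, in addition, the payoffs are monotone and the Hamiltonians satisfy a smoothness assumption and a matrix inequality. For existence, we truncate both unknowns, apply Schauder's theorem to an explicit integral operator, and remove the truncation by checking three signs. This requires no comparison principle and no theorem on the solvability or stability of differential equations. For uniqueness, we use the Lasry--Lions argument in its monotone-map form.
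\end{abstract}

\section*{Introduction}

The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes equilibria in large populations of identical players. When the players move on a graph with $N$ nodes, an equilibrium solves $N$ backward equations for the value function, coupled with $N$ forward equations for the distribution. Gu\'eant \cite{G} treated the case of congestion, where the cost of moving depends on the whole distribution. He proved existence for continuous data and gave a matrix criterion for uniqueness. Two strands of the literature bear on these results.

The first concerns existence. The closest proofs are those of Gu\'eant \cite{G} and of Gomes, Mohr and Souza \cite{GMS}. They freeze the distribution, solve the Hamilton--Jacobi equations, solve the resulting transport equations, and look for a fixed point of the composite map. Before a fixed point theorem can be applied, one needs a maximum principle, global unique solvability of both systems, invariance of the simplex, and continuous dependence of both solutions on their coefficients. Cecchin and Fischer \cite{CF} and Doncel, Gast and Gaujal \cite{DGG} use relaxed or mixed strategies and fixed point theorems for set-valued maps. For a different system on graphs, Gangbo, Munoz, Wu and Zhang \cite{GMWZ} freeze the gradient of the value function. Their backward equation is then linear, but they still solve the forward equation and establish estimates along a homotopy in order to apply Schaefer's theorem.

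The second concerns uniqueness. The method of \cite{LL} is to pair the difference of two value functions with the difference of the two distributions. Lions \cite{Lions} extended it to local congestion, and the criterion of \cite{G} is a non-local version of his condition. The method can be expressed through the monotonicity of a single map: see \cite{BLL}, \cite[Assumption 1]{GU} and, on graphs, \cite[(3.5)--(3.7)]{GMWZ}. Another criterion, for transition rates that depend on the distribution, appears in \cite{CDF}.

Our purpose is to prove both theorems of \cite{G}, in their full generality, with fewer tools. The main simplification is in the existence proof. Our fixed point map is given by two integrals, so no differential equation is solved in order to define it, and its continuity and compactness can be read from the formula. Bounds are needed only at the fixed point, where each coordinate can be treated separately. The device of truncating and then showing that the truncation is inactive is borrowed from the classical method of lower and upper solutions, associated with Scorza Dragoni and Nagumo (see the survey \cite{Cabada}). Our contribution is to observe that it applies to both halves of the mean field game system at once. For uniqueness we claim no new mechanism. We shorten the computation of \cite{G} by using the monotone map just mentioned, and we argue pointwise in time, as in \cite{CDF}. The comparison principle of \cite{G} is used in neither proof.

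Section 1 sets out the model. Existence is proved in Section 2 and uniqueness in Section 3.

\section{Mean field games on graphs}

\subsection{Notations}

Let $\mathcal{G}$ be a directed graph without loops on the nodes $1,\dots,N$. Node $i$ has a set $\V(i)$ of $d_i$ successors and a set $\V^{-1}(i)$ of predecessors. For $v\in\R^N$ we put
\[
\nabla_i v=(v_j-v_i)_{j\in\V(i)}\in\R^{d_i}.
\]
Inequalities between vectors are componentwise, and $\PN$ is the set of probability vectors in $\R^N$. We fix a horizon $T>0$ and an initial distribution $m^0\in\PN$.

When the distribution is $\mu$, a player at node $i$ who chooses the jump rates $\lambda\in\R_+^{d_i}$ has running cost $\Ll_i(\lambda,\mu)$, running payoff $f_i(\mu)$ and terminal payoff $g_i(\mu)$. Our standing assumptions are those of \cite{G}:
\begin{itemize}
\item the maps $\Ll_i:\R_+^{d_i}\times\R_+^N\to\R_+$ and $f,g:\R_+^N\to\R^N$ are continuous;
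\item each $\Ll_i(\cdot,\mu)$ is strictly convex;
\item $\Ll_i(\lambda,\mu)/|\lambda|\to+\infty$ as $|\lambda|\to\infty$, uniformly for $\mu$ in bounded sets.
\end{itemize}
The Hamiltonians are
\[
\Hh_i(p,\mu)=\sup_{\lambda\in\R_+^{d_i}}\big(\lambda\cdot p-\Ll_i(\lambda,\mu)\big),\qquad (p,\mu)\in\R^{d_i}\times\R_+^N.
\]
The assumptions on $\Ll_i$ enter only through the following standard fact:
\begin{equation}\label{H}
\Hh_i\ \text{ and }\ \Lambda_i=(\Lambda_{ij})_{j\in\V(i)}:=\nabla_p\Hh_i\ \text{ are continuous, and }\ \Lambda_i\ge0.
\end{equation}
For completeness, here is the reason. For bounded $(p,\mu)$, superlinearity confines the maximization to a fixed compact set. The maximizer $\lambda^*(p,\mu)\ge 0$ is unique by strict convexity, so it is continuous, and so is $\Hh_i$. The inequalities
\[
\lambda^*(p,\mu)\cdot h\le \Hh_i(p+h,\mu)-\Hh_i(p,\mu)\le\lambda^*(p+h,\mu)\cdot h
\]
then give $\nabla_p\Hh_i=\lambda^*$. Note that, by \eqref{H}, $\Hh_i$ is nondecreasing in $p$.

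\subsection{Mean field game equations}

Define continuous maps $F,\Gamma:\R^N\times\R_+^N\to\R^N$ by
\begin{align*}
F_i(v,\mu)&=\Hh_i(\nabla_iv,\mu)+f_i(\mu),\\
\Gamma_i(v,\mu)&=\sum_{j\in\V^{-1}(i)}\mu_j\Lambda_{ji}(\nabla_jv,\mu)-\mu_i\sum_{j\in\V(i)}\Lambda_{ij}(\nabla_iv,\mu).
\end{align*}

\begin{Definition}[The $\mathcal{G}$-MFG equations]
A $C^1$ solution of the $\mathcal{G}$-MFG equations is a $C^1$ map $(u,m):[0,T]\to\R^N\times\R_+^N$ such that
\begin{equation}\label{MFG}
-\dot u=F(u,m),\qquad \dot m=\Gamma(u,m),\qquad u(T)=g(m(T)),\qquad m(0)=m^0.
\end{equation}
\end{Definition}

Collecting the two terms that belong to each edge gives, for every $w\in\R^N$,
\begin{equation}\label{parts}
w\cdot\Gamma(v,\mu)=\sum_{i=1}^N\mu_i\,\Lambda_i(\nabla_iv,\mu)\cdot\nabla_iw .
\end{equation}
The choice $w=(1,\dots,1)$ shows that $\sum_i\Gamma_i=0$. In particular, every solution satisfies $m(t)\in\PN$ for all $t$.

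\section{Existence result}

We use Schauder's theorem in the following form \cite[Corollary 11.2]{GT}: a continuous map from a Banach space into itself with relatively compact range has a fixed point. We also need an elementary observation.

\begin{Lemma}[Sign test]\label{sign}
Let $y:[0,T]\to\R$ be $C^1$. If $y(0)\le0$ and $\dot y\le0$ wherever $y>0$, then $y\le 0$. The same conclusion holds if $y(T)\le0$ and $\dot y\ge0$ wherever $y>0$.
\end{Lemma}

\begin{proof}
The nonnegative function $\max(y,0)^2$ has derivative $2\max(y,0)\,\dot y$. In the first case it is nonincreasing and vanishes at $0$. In the second it is nondecreasing and vanishes at $T$.
\end{proof}

\begin{Theorem}[Existence]\label{existence}
Under the standing assumptions, the system \eqref{MFG} has a $C^1$ solution.
\end{Theorem}

\begin{proof}
Let $c>0$ bound all the $|F_i(0,\mu)|$ and $|g_i(\mu)|$ for $\mu\in[0,1]^N$, and set $r(t)=c(1+T-t)$. For $(u,m)$ in the Banach space $E=C([0,T],\R^{2N})$, let $\bar u_i(t)$ be the projection of $u_i(t)$ on $[-r(t),r(t)]$, and let $\bar m_i(t)$ be the projection of $m_i(t)$ on $[0,1]$. Define $\Theta:E\to E$ by
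\[
\Theta(u,m)(t)=\left(g(\bar m(T))+\int_t^TF(\bar u,\bar m)\,ds,\quad m^0+\int_0^t\Gamma(\bar u,\bar m)\,ds\right).
\]
The projections are $1$-Lipschitz, and $(\bar u,\bar m)$ takes its values in a fixed compact set, on which $F$, $\Gamma$ and $g$ are bounded and uniformly continuous. Hence $\Theta$ is continuous, and its range is uniformly bounded and uniformly Lipschitz. By the theorems of Ascoli and Schauder, $\Theta$ has a fixed point $(u,m)$. It is $C^1$ and satisfies
\[
-\dot u=F(\bar u,\bar m),\qquad \dot m=\Gamma(\bar u,\bar m),\qquad u(T)=g(\bar m(T)),\qquad m(0)=m^0.
\]
We now check three signs.
\begin{itemize}
\item Where $u_i>r$, we have $\bar u_i=r$, so $\nabla_i\bar u\le0$ and $-\dot u_i\le F_i(0,\bar m)\le c$. Thus $\frac{d}{dt}(u_i-r)\ge0$.
\item Where $u_i<-r$, we have $\bar u_i=-r$, so $\nabla_i\bar u\ge0$ and $-\dot u_i\ge F_i(0,\bar m)\ge -c$. Thus $\frac{d}{dt}(-u_i-r)\ge0$.
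\item Where $m_i<0$, we have $\bar m_i=0$, so only the first sum in $\Gamma_i$ remains. Thus $\frac{d}{dt}(-m_i)\le0$.
\end{itemize}
Since $|u_i(T)|\le c=r(T)$ and $m_i(0)\ge0$, Lemma \ref{sign} gives $|u_i|\le r$ and $m_i\ge0$ on $[0,T]$. Moreover $\sum_i\Gamma_i=0$ gives $\sum_im_i=1$, so $m_i\le1$. Therefore $(\bar u,\bar m)=(u,m)$, and $(u,m)$ solves \eqref{MFG}.
\end{proof}

\begin{Remark}
Data defined only for $\mu\in\PN$ are also covered: compose them with the Euclidean projection of $\R^N_+$ on $\PN$.
\end{Remark}

\section{Uniqueness}

We first recall the criterion of \cite{G}. It assumes that each $\Lambda_i$ is $C^1$, and it involves the derivative of $\Hh_i$ in $\mu$. Differentiability of $\Hh_i$ in $\mu$ is thus implicit in \cite{G}, and we state it explicitly. Since $\Lambda_i$ is continuous, $\Hh_i$ is then jointly differentiable.

Let $z=(\mu,q_1,\dots,q_N)$ belong to the convex set $Z=\PN\times\prod_i\R^{d_i}$. Evaluating $\Hh_i$, $\Lambda_i$ and their derivatives at $(q_i,\mu)$, put
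\[
A=\left(-\frac{\partial\Hh_i}{\partial\mu_j}\right)_{i,j},\qquad C^i=\frac{\mu_i}{2}\,\partial_\mu\Lambda_i,\qquad B^i=(C^i)^{\top},\qquad D^i=\mu_i\,\partial_p\Lambda_i,
\]
where $\partial_\mu\Lambda_i$ and $\partial_p\Lambda_i$ are the Jacobian matrices, of sizes $d_i\times N$ and $d_i\times d_i$. Gu\'eant's matrix is
\[
M(z)=\begin{pmatrix}
A&B^1&\cdots&B^N\\
C^1&D^1&&0\\
\vdots&&\ddots&\\
C^N&0&&D^N
\end{pmatrix}.
\]
The next statement is \cite[Theorem 2]{G}, except that the inequality for $g$ need not be strict.

\begin{Theorem}[Uniqueness]\label{uniqueness}
In addition to the standing assumptions, suppose that:
\begin{itemize}
\item[(i)] $(f(\nu)-f(\mu))\cdot(\nu-\mu)<0$ and $(g(\nu)-g(\mu))\cdot(\nu-\mu)\le0$ for all distinct $\mu,\nu\in\PN$;
\item[(ii)] on $\R^{d_i}\times\R_+^N$, each $\Lambda_i$ is $C^1$ and each $\Hh_i$ is differentiable in $\mu$;
\item[(iii)] $y\cdot M(z)y\ge0$ for every $z\in Z$ and every vector $y$.
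\end{itemize}
Then any two $C^1$ solutions $(\hat u,\hat m)$ and $(\tilde u,\tilde m)$ of \eqref{MFG} are equal.
\end{Theorem}

\begin{proof}
For $z\in Z$, set
\[
K(z)=(-\Hh_1,\dots,-\Hh_N,\ \mu_1\Lambda_1,\dots,\mu_N\Lambda_N).
\]
Let $\hat z=(\hat m,\nabla_1\hat u,\dots,\nabla_N\hat u)$, define $\tilde z$ likewise, and write $y=\hat z-\tilde z=(\xi,\eta_1,\dots,\eta_N)$. By \eqref{MFG}, and by \eqref{parts} with $w=\hat u-\tilde u$, the function $I=(\hat u-\tilde u)\cdot(\hat m-\tilde m)$ satisfies
\begin{equation}\label{I}
\dot I=y\cdot\big(K(\hat z)-K(\tilde z)\big)+\xi\cdot\big(f(\tilde m)-f(\hat m)\big).
\end{equation}
Fix $t$. Along the segment $\tilde z+\theta y\in Z$, $0\le\theta\le1$, the chain rule gives
\begin{equation}\label{chain}
\frac{d}{d\theta}(-\Hh_i)=(A\xi)_i-\Lambda_i\cdot\eta_i,\qquad
\frac{d}{d\theta}(\mu_i\Lambda_i)=\xi_i\Lambda_i+2C^i\xi+D^i\eta_i .
\end{equation}
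Multiply these identities by $\xi_i$ and $\eta_i$ respectively, and sum. The terms $\xi_i\,\Lambda_i\cdot\eta_i$ cancel, leaving
\begin{equation}\label{mono}
\frac{d}{d\theta}\,y\cdot K(\tilde z+\theta y)=y\cdot M(\tilde z+\theta y)\,y\ge0 .
\end{equation}
So the first term on the right of \eqref{I} is nonnegative, and by (i) so is the second. Since $I(0)=0$ and $I(T)\le0$ by the assumption on $g$, both terms vanish at every time. The strict inequality for $f$ then gives $\hat m=\tilde m$.

Now $\hat u$ and $\tilde u$ solve $-\dot u=F(u,\hat m)$ with the same terminal value. By \eqref{H}, $F(\cdot,\mu)$ is Lipschitz on bounded sets, uniformly in $\mu\in\PN$. Gronwall's lemma gives $\hat u=\tilde u$.
\end{proof}

This completes the proof of the results of \cite{G}. The same formulas give slightly more.

\begin{Remark}
Theorem \ref{uniqueness} remains true if the inequality for $f$ is not strict. Indeed, the first term in \eqref{I} still vanishes, so \eqref{mono} forces $y\cdot My=0$ along each segment. As $M+M^\top$ is symmetric and positive semidefinite, $(M+M^\top)y=0$. Each $D^i$ is a multiple of a Hessian and hence symmetric, so the block rows give $C^i\xi+D^i\eta_i=0$. The second derivative computed in \eqref{chain} therefore equals $\xi_i\Lambda_i+C^i\xi$. This is $O(|\xi|)$ uniformly in $t$ and $\theta$, because all the segments lie in one compact set. Integrating in $\theta$ and using the definition of $\Gamma$, we get $|\dot\xi|\le\kappa|\xi|$ for some constant $\kappa$. Since $\xi(0)=0$, Gronwall's lemma gives $\hat m=\tilde m$, and $\hat u=\tilde u$ follows as before.
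\end{Remark}

\end{document}
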